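# Safe Step Sizes for Replacing Eligibility Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing traces are valued because they seem to tolerate any step size below one. We ask which step sizes they really tolerate. Our analysis is for online, on-policy TD(λ) with a lookup table and a constant step size $0<\alpha<1$. We show that the estimates remain bounded on every Markov prediction problem with bounded returns, of the kinds specified below, if and only if $\lambda+\alpha\lambda^2\le1$. All such step sizes are therefore safe exactly when $\lambda\le(\sqrt5-1)/2$. As $\lambda\to1$, the safe range has length of order $1-\lambda$ for replacing traces and of order $(1-\lambda)^2$ for accumulating traces. We then show that, once $\alpha$ exceeds a constant multiple of $\sqrt{1-\lambda}$, replace TD(λ) can diverge exponentially with probability one, on a finite chain in which every return equals 1. For replace TD(1) this is possible at every step size in $(0,1)$. Finally, we show that storing one more number makes all these step sizes safe.

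**Keywords:** reinforcement learning, temporal difference learning, replacing trace, step size, stability, random matrix products

## 1. Step Sizes and Eligibility Traces

An eligibility trace multiplies the step size of a temporal-difference (TD) method, so the choice of trace affects how large a step the method can take. The *accumulating* trace of TD(λ) (Sutton, 1988) grows with each visit to a state. The *replacing* trace of Singh and Sutton (1996) never exceeds 1. Both are zero at the start of a trial and evolve by

$$
e_{t+1}(s)=\begin{cases}\gamma\lambda e_t(s)&\text{if } s\ne s_t,\\ 1&\text{if } s=s_t\quad\text{(replacing)},\\ \gamma\lambda e_t(s)+1&\text{if } s=s_t\quad\text{(accumulating)},\end{cases}
$$

where $s_t$ is the state at time $t$ and $\gamma,\lambda\in[0,1]$.

Singh and Sutton ran both versions on a random walk, updating online with constant step sizes between 0 and 1. The accumulating version became unstable when $\alpha$ and $\lambda$ were large, while the replacing version was far less sensitive. Their theorems concern offline updating, batch updating, or decreasing step sizes, and so do not cover this experiment. It is natural to guess that a trace of at most 1 and a step size below 1 cannot make a lookup table unstable. We determine exactly when that guess is right.

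Earlier theory does not decide the matter. The classical convergence proofs let the step size vanish, so that online and offline updating agree asymptotically (Jaakkola, Jordan & Singh, 1994; Bertsekas & Tsitsiklis, 1996). Singh and Dayan (1998) computed error curves and feasible constant step sizes for offline updating on given chains. Finite-time analyses of online TD(λ) treat accumulating traces, and use a projection or a step size that is small relative to properties of the chain (Bhandari, Russo & Singal, 2018; Srikant & Ying, 2019; Chen et al., 2021). The familiar on-policy counterexamples use function approximation (Tsitsiklis & Van Roy, 1997; Ghiassian, Rafiee & Sutton, 2017).

Closest to our question, van Seijen et al. (2016) illustrated the sensitivity of accumulating traces to divergence. The weakness they identified in replacing traces was a different one, a loss of multi-step credit when states share a feature. Dabney and Barto (2012) proposed limiting the step size so that no update overshoots its own TD error. With tabular replacing traces, every $\alpha<1$ passes that test. We know of no earlier exact threshold for online replace TD(λ), and of no tabular on-policy example of its divergence with $\alpha<1$.

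Section 2 defines safety and gives a small example. Section 3 contains the main results, and Section 4 gives a repair. The longer proofs are in the appendix.

## 2. Online TD(λ) with a Constant Step Size

A prediction problem consists of a finite Markov chain that reaches a terminal state $T$ with probability one, a distribution of starting states, a reward distribution for each transition, and a discount rate $\gamma$. Trials are independent. Online TD(λ) updates every estimate on every step:

$$
V_{t+1}(s)=V_t(s)+\alpha\,\delta_t\,e_{t+1}(s),\qquad \delta_t=r_{t+1}+\gamma V_t(s_{t+1})-V_t(s_t),\tag{1}
$$

with $V_t(T)=0$. We assume throughout that $0<\alpha<1$.

### 2.1. Safe Step Sizes

We call a problem *bounded* if, for some interval $[b_0,b_1]$, all rewards on transitions into $T$ lie in $[b_0,b_1]$ and all other rewards lie in $[(1-\gamma)b_0,(1-\gamma)b_1]$. Every return then lies in $[b_0,b_1]$. This class contains all discounted problems with bounded rewards. It also contains all undiscounted problems whose only reward is a bounded final outcome, such as Singh and Sutton's random walk.

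A pair $(\alpha,\lambda)$ is *safe* for an algorithm if, on every bounded problem and from all initial estimates, $\sup_t\|V_t\|_\infty<\infty$ with probability one.

Two consequences of (1) will be used repeatedly. First, the difference between two runs on the same data is a run with zero rewards. With zero rewards, a sequence of trials multiplies the estimates by a matrix, which we call the *matrix of the sequence*. Second, subtracting a constant $b$ from all nonterminal estimates gives another run, with final rewards reduced by $b$ and other rewards reduced by $(1-\gamma)b$.

### 2.2. A Simple Example

Let $\gamma=1$, let all rewards be zero, and start with $V(p)=1$ and $V(q)=0$. Put

$$
\rho=(1-\alpha)(1+\alpha\lambda),\qquad \theta=\lambda+\alpha\lambda^2-1 .
$$

Note that $1-\alpha\le\rho\le1-\alpha^2$. On the trial $p,q,p,T$, replace TD(λ) does the following.

| Transition | $\delta$ | New $V(p)$ | New $V(q)$ |
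|---|---|---|---|
| $p\to q$ | $-1$ | $1-\alpha$ | $0$ |
| $q\to p$ | $1-\alpha$ | $\rho$ | $\alpha(1-\alpha)$ |
| $p\to T$ | $-\rho$ | $(1-\alpha)\rho$ | $-\alpha(1-\alpha)\theta$ |

When $\theta>0$ the estimate of $q$ becomes negative, although no reward or initial estimate was negative. State $q$ is credited with $V(p)$ when the chain enters $p$, and is debited $\lambda V(p)$ when the chain leaves. Between these two readings $V(p)$ has increased, because $p$ was still eligible from its previous visit. The debit can therefore exceed the credit.

A single undershoot need not imply instability, and longer trials might produce undershoots at smaller step sizes. Nevertheless, the sign of $\theta$ turns out to decide safety.

## 3. Analytic Comparison of Safe Step Sizes

Let $\mu=\alpha$ for replacing traces and $\mu=\alpha/(1-\gamma\lambda)$ for accumulating traces. In either case $\alpha e_t(s)\le\mu$.

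### 3.1. Boundedness Results

THEOREM 1: *Suppose $\mu\le1$ and $\lambda+\mu\gamma^2\lambda^2\le1$. If the initial estimates and the rewards are nonnegative, then on any sequence of trials all estimates are nonnegative at every step.*

**Proof:** Put $\beta=\gamma\lambda$. At time $t$ write $V=V_t$, $E=\alpha e_{t+1}$, and

$$W=V-V(s_t)E .$$

We show by induction that $V\ge0$ and $W\ge0$. At the start of a trial $E$ equals $\alpha$ at the starting state and is zero elsewhere, so $V\ge0$ implies $W\ge0$.

Let $s'=s_{t+1}$, $y=V(s')$, and $G=r_{t+1}+\gamma y\ge0$. Using primes for time $t+1$, we can write (1) as

$$V'=W+GE\ge0.\tag{2}$$

If $s'=T$, nothing more is needed. Otherwise let $c=E(s')$, so that $V'(s')=W(s')+cG$. At the new current state, $W'(s')=(1-E'(s'))V'(s')\ge0$. At any other state $z$,

$$W'(z)=W(z)+E(z)\,[\,G-\beta V'(s')\,].$$

It remains to show that the bracket is nonnegative. We have

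$$G-\beta V'(s')=(1-\beta c)G-\beta W(s')\ \ge\ \gamma\,[\,(1-\beta c)y-\lambda W(s')\,].$$

If $s'\ne s_t$, then $c\le\beta\mu$ and $W(s')\le y$, so the right side is at least $\gamma(1-\lambda-\mu\beta^2)y\ge0$. If $s'=s_t$, then $W(s')=(1-c)y$, and the right side equals $\gamma\,(1-\lambda+c(\lambda-\beta))\,y\ge0$. ■

COROLLARY 1a: *Under the step-size conditions of Theorem 1, estimates that start in the interval $[b_0,b_1]$ of a bounded problem never leave it.*

**Proof:** Apply Theorem 1 to the runs $V_t-b_0$ and $b_1-V_t$. ■

COROLLARY 1b: *Under the same conditions, suppose $\gamma\lambda>0$ and every state has positive probability of being visited. Then the difference between any two runs on the same data tends to zero exponentially, with probability one.*

**Proof:** By Theorem 1 and Corollary 1a, the matrix $M$ of a trial is nonnegative with row sums at most 1. The vector $\mathbf 1-M\mathbf 1$ is the result of a run from zero with final reward 1 and other rewards $1-\gamma$. By (2), it is positive at every state visited in the trial. Hence a fixed sequence of trials that visits all states has a matrix with every row sum below 1. Such a sequence recurs with positive frequency, and no trial or initial part of a trial increases the maximum norm of the difference. ■

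### 3.2. Reduction to a Single Path

To prove that a pair is unsafe, we must turn an undershoot into a gain that can be repeated. Take $\gamma=1$, $\lambda<1$, and zero rewards. A transition from a state to itself then has $\delta=0$ and changes only the traces. We call the limit of a long run of these transitions a *pause*. A pause leaves the estimates unchanged, brings $\alpha e$ to $\mu$ at the current state, and erases all other traces.

The *uniform problem* on a finite set of states starts at a uniformly chosen state and moves uniformly among these states and $T$. Its only reward is a final $+1$ or $-1$, with equal probabilities. We write $\mathbf 1_p$ for the indicator vector of a state $p$.

LEMMA 1: *Let $\gamma=1$, $\lambda<1$ and $\mu<1$. Suppose that some path of nonterminal states from $p$ to $q$, with pauses allowed, carries the estimates $\mathbf 1_p$ to estimates $V$ satisfying*

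$$Q=\sum_s V(s)-\mu V(q)<0 .$$

*Then on the uniform problem over the states of the path, from any initial estimates, $\|V_t\|_\infty$ is unbounded with probability one. Its moments of all sufficiently high orders, taken at the ends of trials, are also unbounded. Both conclusions persist for all $\gamma$ close enough to 1.*

**Proof:** Moving with pauses equalizes the estimates while conserving $Q$. This restores the initial pattern at a larger scale. See Appendix A.1 for the full argument. ■

### 3.3. The Threshold for Replacing Traces

THEOREM 2: *Let $0<\alpha<1$ and $0\le\lambda\le1$. The pair $(\alpha,\lambda)$ is safe for online replace TD(λ) if and only if*

$$\lambda+\alpha\lambda^2\le1 .$$

**Proof:** Sufficiency follows from Corollary 1a, after enlarging $[b_0,b_1]$ to contain the initial estimates. Necessity for $\lambda=1$ follows from Theorem 4 below, whose proof does not use this theorem.

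Suppose then that $\lambda<1$ and $\theta>0$. Start from $\mathbf 1_p$ and follow the path

$$p,\ q_1,\ p,\ q_2,\ \dots,\ p,\ q_k\qquad(k\ge2).\tag{3}$$

We call $p$ a *hub* and the distinct states $q_i$ its *leaves*. Each leaf still has estimate zero on the two steps that read it. As in Section 2.2, each round trip multiplies $V(p)$ by $\rho$. The TD errors are therefore

$$-1,\quad 1-\alpha,\ -\rho,\quad (1-\alpha)\rho,\ -\rho^2,\quad\dots\tag{4}$$

Pair each return to the hub with the following departure. A leaf whose trace is $e$ on the first step of pair $j=0,1,\dots$ changes over that pair by

$$\alpha e\,[\,(1-\alpha)\rho^j-\lambda\rho^{j+1}]=-\alpha e(1-\alpha)\theta\rho^j\le0 .\tag{5}$$

At the end of the path every leaf is nonpositive, $V(q_1)\le-\alpha(1-\alpha)\theta$, $V(q_k)=0$, and $V(p)=(1-\alpha)\rho^{k-1}$. Thus

$$Q\le(1-\alpha)(\rho^{k-1}-\alpha\theta),$$

which is negative for large $k$. Lemma 1 applies. ■

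COROLLARY 2a: *Every step size in $(0,1)$ is safe for online replace TD(λ) if and only if $\lambda\le(\sqrt5-1)/2$.*

For larger $\lambda$ the largest safe step size is $(1-\lambda)/\lambda^2$. This is about $0.31$ at $\lambda=0.8$, $0.12$ at $\lambda=0.9$, and $0.010$ at $\lambda=0.99$.

### 3.4. The Threshold for Accumulating Traces

An accumulating trace is at most $1/(1-\lambda)$, which suggests that $\alpha\le1-\lambda$ should be safe. The safe range is smaller by another factor of order $1-\lambda$.

THEOREM 3: *For online accumulate TD(λ), the pair $(\alpha,\lambda)$ is safe if $\alpha\le1-\lambda$ and $\alpha\lambda^2\le(1-\lambda)^2$. For each $K>2$, the step size $\alpha=K(1-\lambda)^2$ is unsafe for all $\lambda<1$ close enough to 1.*

**Proof:** The first statement follows from Corollary 1a. The second uses path (3) again. See Appendix A.2. ■

Thus, as $\lambda\to1$, replacing traces postpone the onset of unsafe step sizes by a factor between $(\tfrac12-o(1))/(1-\lambda)$ and $1/(1-\lambda)$.

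### 3.5. Exponential Divergence

Lemma 1 obtains large estimates from rare sequences of trials. This is the usual source of heavy tails in random linear recursions (Kesten, 1973; see Srikant & Ying, 2019, for stochastic approximation). It allows the estimates to be good most of the time. The next result concerns what happens on a typical run.

THEOREM 4: *For every $\bar\alpha<1$ there is a constant $c>0$ with the following property. Whenever $0<\alpha\le\bar\alpha$ and $1-\lambda\le c\alpha^2$, there is a finite undiscounted absorbing chain, with final reward 1 and no other reward, on which online replace TD(λ) satisfies*

$$\liminf_{t\to\infty}\frac1t\log\|V_t\|_\infty>0\quad\text{with probability one,}$$

*from all initial estimates other than the true values.*

**Proof:** The chain has many hubs, each with many leaves, and a trial visits several hubs in random order. By (5), the error at a hub is passed with reversed sign to all the hubs visited before it. We show that this increases the expected logarithm of the error when the leaves are held at their true values. We then show that updating the leaves does not stop the growth if they are numerous enough. Appendices A.3–A.5 give the complete proof. ■

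COROLLARY 4a: *For every $\alpha\in(0,1)$, there is a finite chain on which online replace TD(1) diverges exponentially with probability one.*

On the same chain, *offline* replace TD(1) is first-visit Monte Carlo with a constant step size. It multiplies the error of each visited state by $1-\alpha$ on every trial. The divergence is therefore due entirely to online updating. It does not conflict with convergence under decreasing step sizes, because the chain depends on $\alpha$.

### 3.6. Summary

Table 1 collects the results, together with that of the next section.

*Table 1.* Safe and unsafe step sizes, for $0<\alpha<1$ and $\lambda>(\sqrt5-1)/2$.

| Algorithm | Safe | Unsafe |
|---|---|---|
| Accumulate | $\alpha\le(1-\lambda)^2/\lambda^2$ | $\alpha=K(1-\lambda)^2$, for $K>2$ and $\lambda$ near 1 |
| Replace | $\alpha\le(1-\lambda)/\lambda^2$ | $\alpha>(1-\lambda)/\lambda^2$ |
| Replace, repaired | all $\alpha$ | none |

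## 4. A Repair

The example of Section 2.2 suggests debiting earlier states by the same reading with which they were credited. Let the current state $s_t$ be updated as in (1), and let every other state be updated by

$$
V_{t+1}(s)=V_t(s)+\alpha\,[\,r_{t+1}+\gamma V_t(s_{t+1})-V_{t-1}(s_t)\,]\,e_{t+1}(s).\tag{6}
$$

On the first step of a trial no other state is eligible. On later steps, $V_{t-1}(s_t)$ is a single number saved from the preceding step. The idea of saving this number comes from true online TD(λ) (van Seijen & Sutton, 2014), which also changes the trace. Here the replacing trace is kept.

THEOREM 5: *With replacing traces and update (6), the conclusions of Theorem 1 and Corollary 1a hold for all $\alpha\in(0,1)$ and $\lambda\in[0,1]$.*

**Proof:** In the proof of Theorem 1, redefine $W(s_t)=(1-\alpha)V(s_t)$ and, for $z\ne s_t$, $W(z)=V(z)-E(z)V_{t-1}(s_t)$. Equation (2) still holds, and $W'(s')=(1-\alpha)V'(s')\ge0$. For $z\ne s'$,

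$$W'(z)=W(z)+E(z)\,[\,r_{t+1}+\gamma(1-\lambda)y\,]\ge0 .$$

Subtracting a constant from the estimates changes the rewards exactly as before, so Corollary 1a follows too. ■

## 5. Conclusions

We have shown that the robustness of replacing traces is real but limited. For long traces they widen the safe range of step sizes by a factor of order $1/(1-\lambda)$. Their own range ends exactly at $\lambda+\alpha\lambda^2=1$. Farther out, a lookup table trained on-policy can diverge exponentially even though every return is the same.

These are worst-case results, and they do not contradict good performance on particular tasks. The chain of Theorem 4 is large, and we have not tried to optimize its constant. We also have not located the step size at which exponential divergence with probability one first becomes possible. Corollary 1b and Theorem 4 place it between order $1-\lambda$ and order $\sqrt{1-\lambda}$.

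The threshold of Theorem 2 is for guarantees that hold at all discount rates. For one fixed $\gamma<1$, Theorem 1 gives only a sufficient condition. Our counterexamples also do not cover the endpoint $\alpha=1$, where the undershoot in Section 2.2 vanishes.

## Appendix A. Proofs of Analytical Results

### A.1. Proof of Lemma 1: An Undershoot Can Be Repeated

Let the path contain $d$ states, and let $v=\mathbf 1-\mathbf 1_p$. After a pause at $s$, a transition to $s'\neq s$ changes only $V(s)$, replacing it by $(1-\mu)V(s)+\mu V(s')$. This transition conserves

$$\sum_z V(z)-\mu V(\text{current state}).$$

Consider a lap from $q$ through all $d$ states and back to $q$, with a pause before each transition. Its matrix is stochastic and irreducible, with positive diagonal. Repeated laps therefore drive all estimates to a common value. By conservation, this value is the conserved quantity divided by $d-\mu$.

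Now start from $v$ and do the following.

1. Follow the given path. Constant estimates are unchanged by nonterminal transitions, so the conserved quantity at its end is $d-\mu-Q$.
2. Make many laps. In the limit all estimates equal $1-Q/(d-\mu)>1$.
3. Move to $p$, pause, and terminate. Then present the trial $p,T$ many times. In the limit this sets $V(p)$ to zero and changes nothing else.

The limiting matrix has eigenvector $v$ with eigenvalue greater than 1. It lies in the closure of the set of matrices of finite sequences of trials. The spectral radius is continuous, so some finite sequence has a matrix $M$ with spectral radius $\kappa>1$. For this sequence the same is true at all $\gamma$ near 1.

For each $n$, some state $s$ satisfies $\|M^n\mathbf 1_s\|_\infty\ge\kappa^n/d$. In the uniform problem, consider the trial $s,T$ followed by $n$ copies of the sequence, with the rewards in those copies fixed. The two possible rewards on the first trial lead to final estimates that differ by $2\alpha M^n\mathbf 1_s$. Whatever the current estimates, one of these outcomes has norm at least $\alpha\kappa^n/d$.

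Each outcome has probability at least $\pi^{n+1}$, for a constant $\pi>0$. Considering successive blocks of trials shows that the level $\alpha\kappa^n/d$ is reached with probability one, for every $n$. Moments of order $m$ are unbounded whenever $\pi\kappa^m>1$. ■

### A.2. Proof of Theorem 3: Accumulating Traces

Let $\gamma=1$ and $\alpha=K(1-\lambda)^2$, with $\lambda$ so close to 1 that $\mu=K(1-\lambda)<1$. Start from $\mathbf 1_p$, pause at $p$, and follow path (3). After the pause the traces always sum to $1/(1-\lambda)$, so each step changes $\sum_sV(s)$ by $\mu\delta$.

Let $h_j$ and $a_j$ be the values of $V(p)$ and $\alpha e(p)$ at departure number $j=0,1,\dots$ from the hub. Then $h_0=1$, $a_0=\mu$, and

$$a_{j+1}=\lambda^2a_j+\alpha,\qquad h_{j+1}=(1-a_j)(1+\lambda a_j)h_j .$$

It follows that $\alpha\le a_j\le\mu$, that $\lambda a_j\le\mu/2+\mu\lambda^{2j}$, and that $h_j$ decreases to zero.

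The two TD errors of round trip $j$ sum to $-a_jh_j$. Hence $Q\to1-\mu S$ as $k\to\infty$, where $S=\sum_ja_jh_j$. To bound $S$, note that

$$
1=\sum_j(h_j-h_{j+1})=\sum_ja_jh_j(1-\lambda+\lambda a_j)\le S\Big(1-\lambda+\frac\mu2\Big)+\frac{\mu^2}{1-\lambda}.
$$

Therefore

$$\mu S\ge\frac{K\,(1-K^2(1-\lambda))}{1+K/2}.$$

For $K>2$ this exceeds 1 when $\lambda$ is close enough to 1. Then $Q<0$ for large $k$, and Lemma 1 applies. ■

### A.3. A Fact Used in the Proof of Theorem 4

We write $|\cdot|$ for the Euclidean norm. We use the following form of the cube-slicing theorem of Ball (1986). If $Z_1,\dots,Z_n$ are independent and uniform on $[0,1]$ and $g\ne0$, then $\sum_jg_jZ_j$ has density at most $\sqrt2/|g|$.

LEMMA 2: *For every $\eta>0$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $n$, uniformly in $u,g\in\mathbb R^n$. Order the indices uniformly at random, and let $S_i$ be the sum of $g_j$ over the indices $j$ that come after $i$. Then, with probability at least $1-\eta$,*

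$$|u+S|\ge\varepsilon\,(\,|u|+\sqrt n\,|g|\,).$$

**Proof:** We may assume $g\neq0$. Put $\sigma^2=|g|^2+(\sum_jg_j)^2$. Generate the order from independent times $t_i$, uniform on $[0,1]$. Let $\phi$ equal $1$ on $[0,\frac12]$ and $-1$ on $(\frac12,1]$, and let $\Phi(t)=\int_0^t\phi=\min(t,1-t)$. Then

$$\sum_i\phi(t_i)S_i=(n-1)Y+D,\qquad Y=\sum_jg_j\Phi(t_j),\qquad D=\sum_{i\ne j}g_j\xi_{ij},$$

where $\xi_{ij}=\phi(t_i)\mathbf 1\{t_i<t_j\}-\Phi(t_j)$.

Given $t_j$, the variable $\xi_{ij}$ has mean zero and variance at most 1. Thus $\mathbb E\,\xi_{ij}\xi_{i'j'}$ vanishes unless $i=i'$ or $(i',j')=(j,i)$. Summing the remaining terms gives

$$\mathbb E D^2=C_1(n-1)|g|^2+\big(C_2(n-2)+C_3\big)\Big[\Big(\sum_jg_j\Big)^2-|g|^2\Big]$$

with $|C_1|,|C_2|,|C_3|\le1$. Hence $\mathbb E D^2\le2n\sigma^2$. Conditioning on $t_i$ gives

$$\mathbb E S_i^2\le|g|^2+\Big(\sum_{j\ne i}g_j\Big)^2\le3\sigma^2 .$$

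Also, $\mathbb E(\sum_iu_i\phi(t_i))^2=|u|^2$.

Next we show that $Y$ is rarely small. Each $\Phi(t_j)$ is uniform on $[0,\frac12]$. Let $K$ be large. If $|g|\ge\sigma/\sqrt K$, Ball's theorem gives $\Pr(|Y|<\sigma/K)\le4\sqrt{2/K}$. Otherwise $|\mathbb EY|\ge\sigma/8$ and $\operatorname{Var}Y\le\sigma^2/(48K)$, so Chebyshev's inequality makes the same probability $O(1/K)$.

We can therefore choose $K\ge1$, depending only on $\eta$, so that with probability at least $1-\eta$,

$$|Y|\ge\sigma/K,\quad |D|\le K\sqrt n\,\sigma,\quad |S|\le K\sqrt n\,\sigma,\quad \Big|\sum_iu_i\phi(t_i)\Big|\le K|u| .$$

Suppose these inequalities hold. If $|u|\ge2K\sqrt n\,\sigma$, then $|u+S|\ge|u|/2$. If not, then for large $n$,

$$
\sqrt n\,|u+S|\ge\Big|\sum_i\phi(t_i)(u_i+S_i)\Big|\ge\frac{(n-1)\sigma}K-(2K^2+K)\sqrt n\,\sigma\ge\frac{n\sigma}{2K}.
$$

Since $|g|\le\sigma$, both cases give the claim with $\varepsilon=1/(2K(2K+1))$. ■

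### A.4. Growth with the Leaves Held Fixed

The chain for Theorem 4 has $N\ge2$ hubs, each with $k$ leaves of its own. A trial starts at a uniformly drawn hub. A leaf always returns to its hub. From a hub, the chain moves

- to a uniformly drawn leaf of that hub, with probability $\rho$;
- to a uniformly drawn hub, with probability $(1-\rho)(1-1/\ell)$;
- to $T$, with probability $(1-\rho)/\ell$.

We will choose $\ell$, then $c$, then $N$, and finally $k$. All true values equal 1. From now on $V$ denotes the error, which is a run with zero rewards, and $h\in\mathbb R^N$ denotes its restriction to the hubs.

The number $n$ of hub draws in a trial is geometric with mean $\ell$. The numbers $m$ of leaf visits following the draws are independent of one another and of the draws, with $\Pr(m\ge j)=\rho^j$. The length $L$ of a trial has all moments, and the law of $(n,L)$ depends on neither $N$ nor $k$.

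Let $A$ be the random matrix by which a trial multiplies $h$ when the leaf errors are held at zero. If the leaf errors start at zero and no leaf is visited twice, the actual algorithm also takes $h$ to $Ah$. This is because each leaf is read only before its first update.

Whether or not the leaves are held fixed, one step has matrix $I+\alpha ed^{\top}$, where $\|e\|_\infty\le1$, $\|d\|_1\le2$, and $d^\top e\ge-1$. Its inverse is $I-\alpha ed^\top/(1+\alpha d^\top e)$. Consequently,

$$\text{one step changes the maximum norm by a factor of at most }3/(1-\alpha)\text{, up or down.}\tag{A.1}$$

LEMMA 3: *There are $\ell$ and $c>0$, depending only on $\bar\alpha$, such that if $\alpha\le\bar\alpha$ and $1-\lambda\le c\alpha^2$, then for some $N$ and some $\chi>0$,*

$$\mathbb E\log\frac{|Ah|}{|h|}\ge2\chi\qquad\text{for all }h\ne0 .$$

**Proof:** In this proof $C$ denotes constants depending only on $\bar\alpha$. Put $b=(1-\bar\alpha)/16$, and require $c\le b$.

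In Steps 1–3 we condition on the trial drawing a given set of $n$ hubs, each exactly once. Their order is uniform and independent of their leaf counts $m_i$. In these steps $h\ne0$ and $h'$ denote the errors on this set before and after the trial, and $X=|h'|^2/|h|^2$.

*Step 1: the matrix of the trial.* Starting with the transition into hub $j$, the coefficients of $h_j$ in the successive TD errors are $+1$ followed by the sequence (4), ending at $-\rho^{m_j}$. Pairing terms as in (5) gives

$$h_i'=(1-\alpha)U_ih_i+\sum_{j\text{ after }i}\lambda^{\tau_{ij}}F_jh_j,\tag{A.2}$$

where

$$U_i=\rho^{m_i},\qquad F_j=\alpha(1-\lambda)-\alpha(1-\alpha)\theta\lambda^2\sum_{l=0}^{m_j-1}(\lambda^2\rho)^l .$$

Here $\tau_{ij}\le L$ is the sum of $2m+1$ over the hubs strictly between $i$ and $j$. In particular, given the order, the sum in (A.2) does not depend on $m_i$.

Our restriction on $c$ implies $\alpha/2\le\theta\le\alpha$, $\lambda^2\ge2/3$, and $\alpha^2\le1-\lambda^2\rho\le2\alpha^2$. Hence $|F_j|\le1$. If $U_j\le1/4$, the geometric sum is at least $3/(8\alpha^2)$, and so

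$$|F_j|\ge(1-\alpha)/8-b\ge b .$$

For $0<x\le1$ we have $\rho x\le\Pr(U_i\le x)\le x$. Thus each of the events $U_i\le1/4$ and $U_i>1/2$ has probability at least $4b$.

*Step 2: large losses are unlikely.* Fix the order, and scale $h$ so that $\max_i|h_i|=1$. For an integer $r\ge1$, put $B=n\exp(r)$ and consider the intervals $[B^{-l-1},B^{-l})$ for $0\le l<r$.

Suppose each interval contains some $|h_i|$. Then at least $r$ indices have $|h_i|\ge B^{-r}$. Reveal the $m_i$ in reverse order of visit. Any real number is at distance at least $1/8$ from one of the sets $[0,\frac14]$ and $(\frac12,1]$. By (A.2), each of these indices therefore has conditional probability at least $4b$ of giving $|h_i'|\ge(1-\alpha)|h_i|/8$. So $|h'|\ge2bB^{-r}$, except with probability at most $(1-4b)^r$.

Suppose instead that interval $l$ is empty. Let $i$ be the last hub visited that has $|h_i|\ge B^{-l}$. All later hubs have $|h_j|<B^{-l-1}$, so

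$$|h_i'|\ge B^{-l}\big((1-\alpha)U_i-\exp(-r)\big).$$

This is at least $B^{-r}$, except with probability at most $2\exp(-r)/(1-\bar\alpha)$.

Since $|h|^2\le n$, both cases give $\Pr\big(\log X<-Cr(r+\log n)\big)\le C\exp(-r/C)$. Summing over $r$, we obtain

$$\mathbb E\big[\min(\log X,0)^2\big]\le C(1+\log n)^2 .\tag{A.3}$$

*Step 3: long trials gain.* Suppose $n^3(1-\lambda)\le\alpha^2$. Put $u_i=(1-\alpha)U_ih_i$ and $g_i=F_ih_i$. Step 1 gives $|u_i|+|g_i|\ge b|h_i|$, and hence $|u|+|g|\ge b|h|$.

The share of $|h|^2$ carried by indices with $U_i\le1/4$ has mean at least $4b$. It is therefore at least $2b$ with probability at least $2b$. On that event $|g|^2\ge2b^3|h|^2$.

Define $S$ as in Lemma 2. By (A.2),

$$|h'-u-S|\le n(1-\lambda)L\,|g| .$$

Here $\mathbb EL\le2n/\alpha^2$, so the right side is at most $|g|$, except with probability at most $2/n$. Fix $\eta>0$ and apply Lemma 2 conditionally on the $m_i$. For large $n$, with probability at least $1-2\eta$,

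$$|h'|\ge\tfrac\varepsilon2\,(\,|u|+\sqrt n\,|g|\,).$$

On this event $X\ge1/C_\eta$, for a constant $C_\eta\ge1$ depending on $\eta$ and $\bar\alpha$. On a part of it having probability at least $2b-2\eta$, we have $X\ge n/C_\eta$. On the complement we use (A.3) and the Cauchy–Schwarz inequality. Altogether,

$$\mathbb E\log X\ge(2b-2\eta)\log n-\log C_\eta-C\sqrt\eta\,(1+\log n).$$

Taking $\eta$ small, we find $n_0\ge2$, depending only on $\bar\alpha$, such that $\mathbb E\log X\ge b\log n$ for $n\ge n_0$.

*Step 4: averaging over trials.* Define $f(n)=b\log n$ for $n_0\le n\le\ell^2$, and $f(n)=-C(1+\log n)$ otherwise, with $C$ large enough for (A.3) to give this lower bound. As $\ell\to\infty$, the positive part of $\mathbb E[nf(n)]$ tends to infinity and the negative part stays bounded. Fix $\ell$ with $\mathbb E[nf(n)]>0$, and set $c=\min(b,\ell^{-6})$. Steps 2 and 3 now give $\mathbb E\log X\ge f(n)$ for every set of $n$ hubs on which $h$ is nonzero.

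Return to the full vector $h\in\mathbb R^N$. Let $w$ be the share of $|h|^2$ on the visited hubs, and let $X$ be the factor by which their squared norm changes, with $X=1$ if $w=0$. Concavity of the logarithm gives

$$2\log\frac{|Ah|}{|h|}=\log(1-w+wX)\ge w\log X .$$

Say that a *collision* occurs if some hub is drawn twice. In that case (A.1) still gives $\log X\ge-CL-\log n$. Given the leaf counts and the pattern of repetitions among the draws, the visited hubs form a uniformly random set of their size. So the conditional mean of $w$ is $n/N$ without a collision, and at most $n/N$ with one. Therefore

$$
2N\,\mathbb E\log\frac{|Ah|}{|h|}\ \ge\ \mathbb E[\,nf(n);\ \text{no collision}\,]-\mathbb E[\,n(CL+\log n);\ \text{collision}\,].
$$

The right side does not depend on $h$. By dominated convergence it tends to $\mathbb E[nf(n)]>0$ as $N\to\infty$. ■

### A.5. Proof of Theorem 4: Updating the Leaves Does Not Stop the Growth

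Fix $\alpha,\lambda,\ell,N,\chi$ as in Lemma 3. Constants may now depend on these quantities, but not on $k$. Let $z$ be the largest absolute error at a leaf, and use the norm

$$\|V\|=\max(|h|,z).$$

The *gain* over a period is the change in $\log\|V\|$. By (A.1), a nonzero error never becomes zero. Also by (A.1), the gain over any part of a trial and the quantity $\log(|Ah|/|h|)$ are at most $CL$ in absolute value.

We divide time into *rounds*, each with conditional expected gain at least $\chi$. The rule for a round depends on the error at its start. It uses constants $R$ and $K$, which are chosen in that order, and before $k$.

*Case (a): $|h|>Rz$.* The round is one trial. If no leaf is visited twice, linearity shows that the new hub errors are within $\exp(CL)z$ of $Ah$. Also $|Ah|\ge\exp(-CL)|h|$, and the probability of a repeated leaf is at most $\mathbb EL^2/k$.

Consider the amount by which the gain falls short of $\log(|Ah|/|h|)$. It is at most $2CL$, and it tends to zero in probability as $R,k\to\infty$, uniformly in $V$. By Lemma 3, the expected gain is at least $\chi$ for all large $R$ and $k$.

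*Case (b): $z/R\le|h|\le Rz$.* The round is $J+1$ trials. We show that its expected gain exceeds any prescribed $K$ if first $J$ and then $k$ are taken large.

Choose a hub $p$ with $|h_p|\ge|h|/\sqrt N$, and any other hub $p'$. The trials $p,T$ and $p',T$ each have probability $\pi_0=(1-\rho)/(N\ell)$. The errors they produce differ by a vector $\Delta$ that is zero on the leaves and satisfies

$$|\Delta|\ge\alpha|h_p|\ge\frac{\alpha\|V\|}{R\sqrt N}.$$

Follow both alternatives by the same $J$ random trials. If no leaf is repeated in these trials, the difference at the hubs becomes $A_J\cdots A_1\Delta$. By Lemma 3, the increments of the logarithm of its norm have conditional means at least $2\chi$. They also have bounded second moments. Chebyshev's inequality shows that, for large $J$ and then large $k$, the actual difference has norm at least $\exp(\chi J)|\Delta|$ with probability at least $1/2$.

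On that event, at least one alternative ends with at least half this norm. So the gain of the round is at least $\chi J-\log(2R\sqrt N/\alpha)$ with probability at least $\pi_0/2$.

On the other hand, the gain is at least $-\log R$ unless the leaf that initially had the largest error is visited. That event has probability $O(J/k)$, so by Cauchy–Schwarz its contribution vanishes as $k\to\infty$. For large $J$, the expected gain is thus at least

$$\frac{\pi_0}2\Big(\chi J-\log\frac{2R\sqrt N}\alpha\Big)-\log R-o(1),$$

which can be made to exceed $K$.

*Case (c): $|h|<z/R$.* Before each trial, mark a leaf $q$ whose absolute error is currently largest. Wait until a trial either visits the marked leaf or ends in Case (a) or (b). Then carry out the rule of Case (a) or (b) if one of them holds, and otherwise end the round.

A waiting trial that misses $q$ cannot reduce $\|V\|$. So if the wait ends without a visit to the marked leaf, the conditional expected gain is at least $\min(\chi,K)$.

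Now consider a trial that visits $q$, and let $p$ be the hub of $q$. The short trial $p,q,p,T$ has probability $\rho\pi_0/k$. We also have

$$\Pr(q\text{ is visited})\le\mathbb EL/k,\qquad \mathbb E[L;\ q\text{ is visited}]\le\mathbb EL^2/k .$$

Given the past and a visit to $q$, the expected gain of the trial is therefore at least $-C_1$, and the trial is the short one with probability at least $c_1>0$. Neither constant depends on $k$.

Suppose first that $h=0$ and $V(q)=z$. Direct calculation shows that the short trial leaves

$$V(p)=\alpha(1-\alpha)(1-\lambda+\alpha\lambda)z,\qquad(1-\alpha)z\le V(q)\le z .$$

The new ratio $|h|/z$ then lies in $[\alpha^2(1-\alpha),\alpha]$. The case $V(q)=-z$ is symmetric, and hub errors with $|h|<z/R$ alter the result by $O(z/R)$. So for large $R$ the short trial always ends in Case (b).

A round whose wait ends with a visit to the marked leaf thus has conditional expected gain at least $c_1K-C_1$. Choose $K\ge\chi$ so that this too is at least $\chi$.

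*Conclusion.* Fix $k$ large enough for all three cases. Each waiting trial ends the wait with conditional probability at least $\rho\pi_0/k$. The number of steps in a round therefore has a uniformly bounded conditional second moment, and so does its gain.

By the strong law for martingale differences, with probability one the first $j$ rounds have total gain at least $\chi j-o(j)$ and take $O(j)$ steps. By the Borel–Cantelli lemma, round $j$ takes $o(j)$ steps, so $\log\|V\|$ varies by $o(j)$ within it. Hence $\liminf_t t^{-1}\log\|V_t\|>0$ with probability one. The estimates differ from the errors by the constant 1, which proves the theorem. ■
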